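# Cube-Root Pass Complexity of Sparsity Regularized Estimation with Arbitrary Losses and Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many times an algorithm must read an $m\times n$ design matrix to solve an $\ell_1$-regularized estimation problem with $n\gg m$. We show that a modification of the dual augmented Lagrangian (DAL) algorithm reaches relative duality gap $\epsilon$ in $O((m/\epsilon)^{1/3}\log^5(2n/\epsilon))$ Newton steps in total, each of which reads the matrix once. The bound holds for every design matrix, every regularization constant and every non-negative convex loss, and its constant is absolute. The analysis rests on a proximity term whose metric accumulates all past multipliers. For $\ell_\infty$-regression, it lowers the number of linear systems from $\tilde O(m^{1/3}\epsilon^{-2/3})$ to $\tilde O(m^{1/3}\epsilon^{-1/3})$. Conversely, we prove that every randomized algorithm with at most $n/m^2$ bits of memory needs $\Omega((m/\log n)^{1/3})$ passes to approximate the optimal value of the lasso within a factor of two.

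**Running title:** Cube-Root Pass Complexity of Sparse Estimation

**Keywords:** Dual Augmented Lagrangian, Proximal Minimization, Sparse Estimation, Pass Complexity, Lower Bounds

## 1 Introduction

Sparse estimation is often applied to a moderate number $m$ of observations described by a very large number $n$ of features. Computations on $m\times m$ matrices are then affordable, and the expensive operation is a sweep through the features. We ask how many sweeps are needed.

Tomioka, Suzuki and Sugiyama (2011) set three requirements for a solver in this setting. It should accept many loss functions, it should assume as little as possible about the design matrix, and it should scale mildly with $n$. They proved that their dual augmented Lagrangian (DAL) algorithm converges super-linearly, mostly under assumptions that can be checked before the data arrive. However, their theorems count only outer iterations. Each outer iteration calls Newton's method, and each Newton step reads the design matrix. Their rate also involves a growth constant that depends on the data.

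In this paper we meet all three requirements with every inner step counted. We present an algorithm, metric-accumulating DAL (M-DAL), that reaches relative duality gap $\epsilon$ after
$$
\tilde O\big((m/\epsilon)^{1/3}\big)
$$
passes (Theorem 8). Throughout, $\tilde O$ hides only powers of $\log(2n/\epsilon)$. No condition number, smoothness constant or solution norm appears, even inside a logarithm. We also prove that the exponent of $m$ cannot be lowered by any algorithm with limited memory (Theorem 11).

The upper bound improves on the best results we know even in the much-studied case of $\ell_\infty$-regression. Those results are $\tilde O(m^{1/3}\epsilon^{-2/3})$ linear systems (Jambulapati et al., 2022) and $\tilde O(\sqrt m)$ (Lee and Sidford, 2014). Up to logarithmic factors, our bound is smaller than both whenever $m^{-1/2}\ll\epsilon\ll1$.

The gain comes from the choice of metric. An accelerated Newton method needs about $(R/r)^{2/3}$ steps, where $R$ is the distance to the solution and $r$ is the radius within which the Hessian is stable. Earlier work uses a fixed metric, in which $R\approx\sqrt m$ and $r\approx\epsilon$. We add the multipliers of every outer iteration to the metric and never remove them. This enlarges $r$ to about $\sqrt\epsilon$, while the curvature of the dual constraints keeps $R$ at about $\sqrt m$.

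Section 2 formulates the problem. Section 3 derives the algorithm, and Section 4 describes special instances. Section 5 contains the upper and lower bounds. Section 6 compares them with earlier studies, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Sparse estimation problem and DAL algorithm

### 2.1 Objective

Let $A\in\mathbb R^{m\times n}$ have columns $a_1,\dots,a_n$. We consider
$$
f^\star=\min_{w\in\mathbb R^n}f(w),\qquad f(w)=f_\ell(Aw)+\lambda\|w\|_1 .
$$
We assume only that $f_\ell:\mathbb R^m\to[0,+\infty]$ is closed and convex, that $\lambda>0$, and that $f^\star<\infty$.

We make three normalizations without loss of generality. Rescaling $A$ and $w$ gives $\lambda=1$. We take $A$ to have rank $m$, since otherwise $\mathbb R^m$ can be replaced by the column space. We take $f^\star>0$, since otherwise $w=0$ is optimal.

The dual objective, the slacks and the dual feasible set are
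$$
d(\alpha)=-f_\ell^*(-\alpha),\qquad s_j(\alpha)=1-(a_j^\top\alpha)^2,\qquad P=\{\alpha: s_j(\alpha)\ge0\text{ for all }j\},
$$
where $f_\ell^*$ is the convex conjugate. For a compact convex set $B$ with the origin in its interior, Fenchel duality (Rockafellar, 1970, Theorem 31.1) gives
$$
\max_{\alpha\in B}d(\alpha)=\min_{z\in\mathbb R^m}\Big(f_\ell(z)+\max_{\alpha\in B}\alpha^\top z\Big).\tag{1}
$$
In particular $\max_Pd=f^\star$. Since $d$ is concave and $d(0)=\inf f_\ell\ge0$,
$$
d(c\alpha)\ge c\,d(\alpha)\qquad(0<c\le1).\tag{2}
$$
The *relative duality gap* of $w\in\mathbb R^n$ and $\alpha\in P$ is $1-d(\alpha)/f(w)$. This is the stopping criterion used by Tomioka et al. (2011).

### 2.2 DAL algorithm and passes over the design

At iteration $t$, DAL approximately minimizes
$$
-d(\alpha)+\frac1{2\eta_t}\big\|\mathrm{prox}^{\ell_1}_{\eta_t}(w^t+\eta_tA^\top\alpha)\big\|^2
$$
by Newton's method, where $\mathrm{prox}^{\ell_1}_\eta$ is soft-thresholding at level $\eta$. The thresholded vector becomes $w^{t+1}$, and $\eta_t$ is increased geometrically. The design enters through a sum $\sum_jF_j(a_j^\top\alpha)$, whose gradient and Hessian can be accumulated column by column.

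A *pass* reads $a_1,\dots,a_n$ once, in order. The loss is known to the algorithm. By a *Newton step* we mean one pass that accumulates such a gradient and Hessian, followed by the minimization over $\mathbb R^m$ of $-d$ plus a positive definite quadratic. This minimization does not read the design matrix, and for the squared loss it is one linear system. Our upper bounds are stated in exact real arithmetic.

## 3 Ellipsoidal view

### 3.1 Weights as certificates

For positive weights $D=(D_1,\dots,D_n)$, define
$$
H=\sum_jD_ja_ja_j^\top,\qquad W=\sum_jD_j,\qquad q_j=a_j^\top H^{-1}a_j ,
$$
and write $\|\alpha\|_H^2=\alpha^\top H\alpha$. Note that $\sum_jD_jq_j=m$. The ellipsoid
$$
B(D)=\{\alpha:\|\alpha\|_H^2\le W\}=\Big\{\alpha:\sum_jD_js_j(\alpha)\ge0\Big\}
$$
contains $P$. Hence $U(D):=\max_{B(D)}d$ is an upper bound on $f^\star$, and it can be computed from $H$ and $W$ alone.

**Lemma 1.** *Given $H$, $W$ and access to the weights, one pass produces $w$ with at most $m$ non-zero entries and $f(w)\le U(D)$.*

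*Proof.* By (1), some $z$ satisfies $U(D)=f_\ell(z)+\sqrt W\|z\|_{H^{-1}}$. Put $w_j=D_ja_j^\top H^{-1}z$. Then $Aw=z$, and $\|w\|_1\le\sqrt W\|z\|_{H^{-1}}$ by the Cauchy–Schwarz inequality.

Generate the entries of $w$ one at a time and keep the columns with non-zero coefficients. Whenever the kept columns become linearly dependent, move their coefficients along a null vector, in a direction in which the $\ell_1$-norm does not increase, until one coefficient vanishes. This preserves $Aw$ and leaves at most $m$ columns. ∎

### 3.2 Initial weights

Fix $\epsilon\in(0,1)$ and set
$$
p=\lceil30+3\log(n/\epsilon)\rceil,\qquad\delta=\epsilon/4,\qquad\xi=e^{-2p}.
$$
The numerical estimates below use $m\le n$ and $e^p\ge10^9p^2(n/\epsilon)^2$.

Our weights only increase, so each $q_j$ only decreases. The algorithm uses numbers $\hat q_j\in[q_j,2q_j]$ that are also non-increasing over time. The reader may take $\hat q_j=q_j$; the extra freedom is used only in Corollary 9.

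**Lemma 2.** *Start from $D_j=1/n$. In each of $\lceil\log_2(8mn)\rceil$ rounds, double every $D_j$ for which $\hat q_j>1/4$. The resulting weights satisfy $\hat q_j\le1/4$ for all $j$, and $1\le W\le8pm-2$.*

*Proof.* Suppose $\hat q_j>1/4$ at the end. Then $D_j$ was doubled in every round, so $D_j\ge8m$. This gives $\hat q_j\le2m/D_j\le1/4$, a contradiction.

A doubled weight has $q_j>1/8$, so one round adds at most $8\sum_jD_jq_j=8m$ to $W$. There are at most $p-1$ rounds. Finally, $m=\sum_jD_jq_j\le W/4$. ∎

### 3.3 DAL algorithm with an accumulated metric

For $0<h\le1/2$, define the penalty
$$
\rho_h(z)=\exp\Big(p-p\,\frac{1-z^2}{h}\Big)\qquad(|z|\le1).
$$
Extend it to an even, convex, twice continuously differentiable function by $\rho_h''(z)=\rho_h''(1)|z|^{-3}$ for $|z|>1$. The penalty is at most $e^{-p}$ when the slack exceeds $2h$, and it equals $e^p$ when the slack is zero.

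At iteration $t$ we hold a dual point $\alpha^t$ and weights $D^t$, with the associated $H_t$, $W_t$ and $\hat q_j^t$. Feature $j$ receives the width $h_j^t=\hat q_j^t+\delta\in[\delta,1/2]$. The inner objective is
$$
\varphi_t(\alpha)=-\eta_td(\alpha)+\frac1p\Phi_t(\alpha)+\|\alpha-\alpha^t\|_{H_t}^2,\qquad
\Phi_t(\alpha)=\sum_j\rho_{h_j^t}(a_j^\top\alpha).
$$

**Algorithm 1 (M-DAL).**

1. Compute $D^0$ by Lemma 2. Set $\alpha^0=0$, $\eta_0=1/U(D^0)$ and $t=0$.
2. If $d(\alpha^t)\ge(1-\epsilon)U(D^t)$, return $\alpha^t$ and the vector $w$ of Lemma 1.
3. Find $\alpha^{t+1}$ and $v\in\partial\varphi_t(\alpha^{t+1})$ with $\|v\|_{H_t^{-1}}\le\xi$, as in Section 5.2.
4. Set $D_j^{t+1}=D_j^t+\rho_{h_j^t}(a_j^\top\alpha^{t+1})/h_j^t$ and $\eta_{t+1}=(1+\frac1{2p})\eta_t$. Increase $t$ and go to Step 2.

The increment in Step 4 is the multiplier of the constraint $s_j\ge0$ in the optimality condition of Step 3. Thus $H_t$ serves both as the proximal metric and as the primal certificate.

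M-DAL keeps the architecture of DAL: an $m$-dimensional inner problem, a checkable inner stopping rule, a feature-wise update and a geometric schedule. Its penalty and proximity term are different, and our upper bounds do not apply to the original algorithm.

## 4 Exemplary instances

### 4.1 Loss functions

The assumptions cover the squared and logistic losses. They also cover the hinge and absolute losses and hard constraints on the residual, which the analysis of DAL excludes. Feature-wise constants $\lambda_j>0$ are handled by rescaling the columns.

### 4.2 Basis pursuit and $\ell_\infty$-regression

If $f_\ell$ is the indicator function of a point $y$, the problem is $\min\{\|w\|_1:Aw=y\}$ and $d(\alpha)=y^\top\alpha$. A Newton step is then a linear system with matrix $A\Lambda A^\top$, where $\Lambda$ is positive and diagonal.

To minimize $\|X\beta-c\|_\infty$ over $\beta\in\mathbb R^{m-1}$, take $A^\top=[X,\,-c]$, assumed to have full column rank, and let $y$ be the last coordinate vector. The optimal residual is $1/f^\star$. If the relative duality gap is at most $\epsilon$, then $\beta=(\alpha_1,\dots,\alpha_{m-1})/\alpha_m$ has residual at most $1/((1-\epsilon)f^\star)$.

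### 4.3 Group lasso

For the regularizer $\sum_j\|w_j\|$ over disjoint groups, let $a_j$ denote the block of columns in group $j$, and let a pass read one block at a time. Put
$$
s_j(\alpha)=1-\|a_j^\top\alpha\|^2,\qquad q_j=\operatorname{tr}(a_j^\top H^{-1}a_j),
$$
and use the penalty $\rho_h(\|a_j^\top\alpha\|)$. The proofs of the upper bound then hold as written, with $\|a_j\|$ read as an operator norm; Appendix A treats the penalty in this vector form. In Lemma 1 the elimination is applied to scalar multiples of the vectors $a_jw_j$, and it leaves at most $m$ groups.

## 5 Analysis

We first bound the number of outer iterations and the initial gap of every inner problem (Section 5.1). We then bound the inner work (Section 5.2) and combine the two (Section 5.3). Section 5.4 gives the lower bound.

### 5.1 Outer iterations

For $\alpha$ with $d(\alpha)>-\infty$, define
$$
E_t(\alpha)=2p\eta_t\big(d(\alpha)-d(\alpha^t)\big)+\|\alpha-\alpha^t\|_{H_t}^2+2\Phi_t(\alpha^t)+\sum_jD_j^t\big(s_j(\alpha)-2\delta\big).
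$$
Although $\eta_t$ grows geometrically, $E_t$ grows at most linearly.

**Lemma 3.** *Suppose that $\alpha^{t+1}\in P$, that $\Phi_t(\alpha^{t+1})\le e^{p-1}$, and that $\|\alpha-\alpha^{t+1}\|_{H_t}\le2e^p$. Then*
$$
E_{t+1}(\alpha)\le E_t(\alpha)+5m .
$$

*Proof.* Write $\alpha^+=\alpha^{t+1}$ and
$$
x_j=s_j(\alpha^+)/h_j^t,\qquad\rho_j=e^{p(1-x_j)},\qquad u_j=\rho_j/h_j^t,\qquad G=\sum_ju_ja_ja_j^\top .
$$
Then $D^{t+1}=D^t+u$ and $H_{t+1}=H_t+G$. We derive three inequalities.

*Optimality.* The vector $v-2G\alpha^+-2H_t(\alpha^+-\alpha^t)$ is a subgradient of $-\eta_td$ at $\alpha^+$. Moreover,
$$
\begin{aligned}
2\langle G\alpha^+,\alpha-\alpha^+\rangle&=\sum_ju_j\big(s_j(\alpha^+)-s_j(\alpha)\big)-\|\alpha-\alpha^+\|_G^2,\\
2\langle H_t(\alpha^+-\alpha^t),\alpha-\alpha^+\rangle&\le\|\alpha-\alpha^t\|_{H_t}^2-\|\alpha-\alpha^+\|_{H_t}^2 .
\end{aligned}
$$
The last term of the first line is exactly the cost of enlarging the metric. Separating the cases $x_j\le2$ and $x_j>2$ gives $\sum_ju_js_j(\alpha^+)=\sum_j\rho_jx_j\le2\Phi_t(\alpha^+)+2ne^{-p}$. Also $|\langle v,\alpha-\alpha^+\rangle|\le2e^{-p}$. The subgradient inequality therefore yields
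$$
\eta_t\big(d(\alpha)-d(\alpha^+)\big)+\|\alpha-\alpha^+\|_{H_{t+1}}^2+\sum_ju_js_j(\alpha)\le\|\alpha-\alpha^t\|_{H_t}^2+2\Phi_t(\alpha^+)+\tfrac12 .\tag{3}
$$

*Descent.* Strong convexity gives $\varphi_t(\alpha^+)\le\varphi_t(\alpha^t)+\xi^2/4$. Hence
$$
2\Phi_t(\alpha^+)\le2\Phi_t(\alpha^t)+2p\eta_t\big(d(\alpha^+)-d(\alpha^t)\big)+\tfrac12 .\tag{4}
$$

*Reweighting.* Let $r_j=h_j^t/h_j^{t+1}\ge1$. Since $\rho_j\le e^{p-1}$, we have $px_j\ge1$. The $j$th term of $\Phi_{t+1}(\alpha^+)$ is therefore
$$
\rho_je^{-px_j(r_j-1)}\le\rho_je^{-(r_j-1)}\le\rho_j/r_j=u_jh_j^{t+1}.
$$
Since $\sum_ju_jq_j^{t+1}=\operatorname{tr}(H_{t+1}^{-1}G)\le m$, we obtain
$$
2\Phi_{t+1}(\alpha^+)\le4m+2\delta\sum_ju_j .\tag{5}
$$

Adding (3), (4) and (5), and using $2p\eta_{t+1}=(2p+1)\eta_t$, gives $E_{t+1}(\alpha)\le E_t(\alpha)+4m+1$. ∎

**Theorem 4.** *Algorithm 1 stops after at most $3p^2$ outer iterations, and every $\alpha^t$ lies in $P$. Whenever Step 3 is executed,*
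$$
\varphi_t(\alpha^t)-\min\varphi_t\le16pm .
$$

*Proof.* See Appendix B.1. ∎

### 5.2 Inner minimization

Fix $t$ and choose coordinates in which $H_t=I$, so that $\|a_j\|^2\le q_j^t\le h_j^t$. Write $\varphi_t=\chi+F$, where $F=\Phi_t/p$. Set
$$
M=8p/\sqrt\epsilon,\qquad\theta=(\epsilon/m)^{1/3},\qquad\kappa=\theta^{-2}.
$$
For a centre $c$ and $\nu>0$, let $\varphi^{\nu,c}=\varphi_t+\frac\nu2\|\cdot-c\|^2$. The Newton step for $\varphi^{\nu,c}$ at $x$ replaces $F$ by its second-order Taylor polynomial at $x$ and returns the minimizer $x^+$. By optimality of $x^+$, the *residual*
$$
g^+=\nabla F(x^+)-\nabla F(x)-\nabla^2F(x)(x^+-x)
$$
belongs to $\partial\varphi^{\nu,c}(x^+)$.

**Lemma 5.** *If $g\in\partial\varphi^{\nu,c}(x)$ and $\|g\|\le\nu/M$, then $\|g^+\|\le M\|g\|^2/(4\nu)$.*

**Lemma 6.** *For every $c\in\mathbb R^m$, one can compute $x$ and $v\in\partial\varphi_t(x)$ with*
$$
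\|v+\kappa(x-c)\|\le\theta\xi/2
$$
*using $O\big(p(1+M\|x-c\|)\big)$ Newton steps.*

Both lemmas are proved in Appendix B.2. We use Lemma 6 inside an accelerated proximal iteration with constant parameters.

**Algorithm 2 (Step 3 of M-DAL).** Set $x_0=\bar x_0=\alpha^t$. For $k=0,1,\dots$:

1. Put $c_k=(x_k+\theta\bar x_k)/(1+\theta)$.
2. Compute $(x_{k+1},v_{k+1})$ by Lemma 6 with centre $c_k$. If $\|v_{k+1}\|\le\xi$, return this pair.
3. Put $\bar x_{k+1}=\big(\bar x_k+\theta(x_{k+1}-v_{k+1})\big)/(1+\theta)$.

A single iteration may be expensive, but the distances $\|x_{k+1}-c_k\|$ have a small sum of squares.

**Theorem 7.** *If $\varphi_t(\alpha^t)-\min\varphi_t\le16pm$, then Algorithm 2 stops after $O(p^3(m/\epsilon)^{1/3})$ Newton steps.*

*Proof.* See Appendix B.3. ∎

### 5.3 Total number of passes

**Theorem 8.** *Let $f_\ell$ be any non-negative closed convex loss. Let $A\in\mathbb R^{m\times n}$, $\lambda>0$ and $\epsilon\in(0,1)$ be arbitrary, with $0<f^\star<\infty$. M-DAL returns a vector $w$ with at most $m$ non-zero entries and a dual feasible point, with relative duality gap at most $\epsilon$. The total numbers of Newton steps and of passes are*
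$$
O\Big((m/\epsilon)^{1/3}\log^5(2n/\epsilon)\Big).
$$
*The algorithm is deterministic and stores $O(m^2\log^2(2n/\epsilon))$ real numbers. The implied constants are absolute.*

*Proof.* Take $\hat q_j=q_j$. By Theorems 4 and 7, there are $O(p^5(m/\epsilon)^{1/3})$ Newton steps. Finding the column space, initializing and updating $H_t$ and $W_t$, and applying Lemma 1 take $O(p^2)$ further passes. At termination, $\alpha^t\in P$ and
$$
d(\alpha^t)\ge(1-\epsilon)U(D^t)\ge(1-\epsilon)f(w).
$$
The numbers $D_j^t$ and $h_j^t$ need not be stored. When $a_j$ is read, they are recomputed from the $O(p^2)$ earlier matrices and dual points. ∎

**Corollary 9.** *With probability at least $1-1/n$, basis pursuit and $\ell_\infty$-regression can be solved to relative error $\epsilon$ using $\tilde O((m/\epsilon)^{1/3})$ linear systems in matrices $A\Lambda A^\top$ with $\Lambda$ positive diagonal, and as many products with $A$ and $A^\top$.*

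*Proof.* By Section 4.2, a Newton step and the accompanying operations with $H_t^{-1}$ take $O(1)$ systems. It remains to estimate
$$
q_j=\|\mathrm{diag}(D)^{1/2}A^\top H^{-1}a_j\|^2 .
$$
As in Spielman and Srivastava (2011), apply a fresh Gaussian projection with $O(p)$ rows for each of the $O(p^2)$ weight vectors. Each projection costs $O(p)$ systems. By the Johnson–Lindenstrauss lemma, all these squared norms are preserved within a factor $1\pm1/3$ with the stated probability. Multiply the estimates by $3/2$ and take running minima to obtain valid $\hat q_j$. ∎

### 5.4 Optimality of the cube root

We embed pointer chasing in the lasso. Let $\pi_1,\dots,\pi_k$ be independent uniform permutations of $\{1,\dots,N\}$, with $N$ even. Put $i_1=1$ and $i_{l+1}=\pi_l(i_l)$. The next lemma is of a standard type, and we prove it in Appendix B.4 for completeness.

**Lemma 10.** *Suppose an algorithm with $S$ bits of memory makes at most $k-1$ passes over $\pi_k,\dots,\pi_1$, in this order. It decides correctly whether $i_{k+1}\le N/2$ with probability at most $\frac12+k^2\sqrt{2S/N}$.*

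**Theorem 11.** *Let $n\ge\max(m^2,2)$. Consider a randomized algorithm with at most $n/m^2$ bits of memory. Suppose that, for every lasso problem*
$$
\min_w\ \tfrac12\|Aw-y\|^2+\lambda\|w\|_1,\qquad A\in\mathbb R^{m\times n},
$$
*it outputs a number in $[f^\star,2f^\star]$ with probability at least $2/3$. Then in the worst case it makes at least*
$$
k=\Big\lfloor\tfrac1{13}(m/\log n)^{1/3}\Big\rfloor
$$
*passes, regardless of its running time.*

*Proof.* We may assume $k\ge1$. Put
$$
\beta=\frac1{8(k+1)},\qquad r=\lceil4\beta^{-2}\log n\rceil,\qquad\lambda=\frac1{8(k+1)^2}.
$$
Then $(k+1)r\le m$. Let $N$ be the largest even integer not exceeding $n/(k+1)$, so that $N\ge n/(4k)$.

By Hoeffding's inequality and a union bound, there are unit vectors $\gamma_1,\dots,\gamma_N\in\{\pm r^{-1/2}\}^r$ with $|\gamma_i^\top\gamma_{i'}|\le\beta$ for $i\ne i'$. Reserve $k+1$ blocks of $r$ coordinates in $\mathbb R^m$, and let $\gamma_i^{(l)}$ be $\gamma_i$ placed in block $l$.

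Take $y=\gamma_1^{(1)}$. The columns of $A$, in order, are:

- $\gamma_i^{(k+1)}$ for $i\le N/2$;
- $\gamma_i^{(l)}-\gamma_{\pi_l(i)}^{(l+1)}$ for $l=k,\dots,1$ and $i=1,\dots,N$;
- zero columns, up to a total of $n$.

Suppose $i_{k+1}\le N/2$. The $k+1$ columns along the path $i_1,\dots,i_{k+1}$ sum to $y$, so $f^\star\le\lambda(k+1)$.

Suppose $i_{k+1}>N/2$, and let $\alpha=4\lambda(k+1)\sum_{l=1}^{k+1}\gamma_{i_l}^{(l)}$. The columns on the path are orthogonal to $\alpha$. Because the $\pi_l$ are permutations, every other column involves only vectors off the path, and so satisfies $|a_j^\top\alpha|\le8\lambda(k+1)\beta=\lambda$. Weak duality gives
$$
f^\star\ge y^\top\alpha-\tfrac12\|\alpha\|^2=4\lambda(k+1)-8\lambda^2(k+1)^3=3\lambda(k+1).
$$

The algorithm therefore decides which case holds with probability at least $2/3$. On the other hand, $S\le n/m^2$ and $m\ge13^3k^3$ give
$$
k^2\sqrt{2S/N}\le\sqrt{8k^5}/m<1/6 .
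$$
By Lemma 10, $k-1$ passes do not suffice. ∎

Consequently, when $\epsilon\le1/2$ is fixed and $n$ is a large power of $m$, the upper and lower bounds on the number of passes agree up to logarithmic factors.

## 6 Previous studies

We discuss bounds that depend on the data, bounds that do not, and lower bounds. Table 1 summarizes the upper bounds.

| Method | Problem | Passes or Newton steps |
|---|---|---|
| Accelerated gradient | smooth loss | $O(\epsilon^{-1/2})$, data-dependent constant |
| DAL | smooth loss | only outer iterations bounded |
| Random sampling | any loss, exact solution | $O(m\log n)$ in expectation |
| Weighted path following | linear programming | $\tilde O(\sqrt m)$ |
| Ball acceleration | $\ell_\infty$-regression | $\tilde O(n^{1/3}\epsilon^{-2/3})$ |
| Acceleration with Lewis weights | $\ell_\infty$-regression | $\tilde O(m^{1/3}\epsilon^{-2/3})$ |
| **M-DAL** | any non-negative convex loss | $\tilde O(m^{1/3}\epsilon^{-1/3})$ |

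*Table 1: Guarantees for relative accuracy $\epsilon$. Sources are given in the text.*

### 6.1 Data-dependent guarantees

The rate of accelerated proximal gradient methods (Beck and Teboulle, 2009) involves a smoothness constant and the norm of the solution. The recent $O(1/T^3)$ rate of Ouyang (2026), for quadratics over the $\ell_1$-ball, also scales with a smoothness constant. Li et al. (2018) analyzed an augmented Lagrangian method close to DAL with a semismooth Newton solver. They obtained asymptotic super-linear convergence from error bounds.

### 6.2 Data-independent guarantees

Clarkson's (1995) sampling method solves the dual exactly, and Assadi et al. (2019) implemented it with few passes. The interior-point method of Lee and Sidford (2014) was implemented in small memory by Liu et al. (2023).

Cube-root iteration counts go back to Christiano et al. (2011). Ene and Vladu (2019) solved $\ell_1$- and $\ell_\infty$-regression with $\tilde O(n^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ linear systems. For $\ell_\infty$-regression, Carmon et al. (2020) removed the additive term, and Jambulapati et al. (2022) replaced $n$ by $m$. The last result is the closest to Theorem 8, and it already has the exponent $1/3$ in $m$. Our upper bound adds the smaller exponent in $1/\epsilon$ and the extension to arbitrary losses.

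Several ingredients are borrowed:

- Non-quadratic penalties and proximal multiplier methods go back to Kort and Bertsekas (1976) and Rockafellar (1976).
- Weighting constraints by leverage scores follows Lee and Sidford (2014). Lemma 2 is a crude John ellipsoid computation; see Cohen et al. (2019).
- Paying for a growing metric with curvature is the mechanism of the online Newton step (Hazan et al., 2007).
- Section 5.2 is a self-contained form of the acceleration of Güler (1992), Monteiro and Svaiter (2013) and Carmon et al. (2020). Amortizing inner work under a preset schedule appears in Kovalev and Gasnikov (2022).
- Lemma 5 adapts an estimate of Doikov (2023) for the quasi-self-concordant functions of Bach (2010).

The new component of the upper bound is the outer scheme, together with Lemma 3.

### 6.3 Lower bounds

Assadi et al. (2019) proved trade-offs between passes and memory for exact linear programming in fixed dimension. Woodruff and Yasuda (2022) studied what one pass can achieve for $\ell_\infty$ problems in high dimension. Nearly orthogonal vectors are a standard tool in that literature, and a similar dimension count gives the cube root in Nemirovski's (1994) lower bound for parallel convex optimization. Lemma 10 follows the round-elimination arguments of Nisan and Wigderson (1993) and Yehudayoff (2020); a version for permutations appears in Assadi and N (2021).

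We know of no earlier pass lower bound for the lasso that is polynomial in $m$ at constant accuracy and allows memory linear in $n$ up to a power of $m$.

## 7 Conclusion

We have shown that $\ell_1$-regularized estimation can be solved to relative duality gap $\epsilon$ in $\tilde O((m/\epsilon)^{1/3})$ passes, uniformly over designs and non-negative convex losses. We have also shown that about $m^{1/3}$ passes are necessary with limited memory, even for the lasso at constant accuracy.

The results have three limitations. First, the lower bound counts bits, whereas the upper bound assumes exact arithmetic and exact solution of the $m$-dimensional subproblems. We have not analyzed rounding. Second, the logarithmic factors are large, the intermediate weights are not sparse, and we report no experiments, so we make no claim about practical speed. Third, we have not shown that the exponent of $\epsilon$ is optimal. For linear programming with $\epsilon\ll m^{-1/2}$, interior-point methods remain better, and we do not know whether $\tilde O(m^{1/3})$ passes suffice at high accuracy.

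## Appendix A. Preliminaries on the penalty

**Lemma 12.** *Let $b=2p/h$ and $\rho(z)=\rho_h(\|z\|)$, where $z$ has any finite dimension. Put $Q_z(\zeta)=\zeta^\top\nabla^2\rho(z)\zeta$. Then $\|\nabla\rho(z)\|\le2b^2e^p$. Moreover, if $2b\|\zeta\|\le1$, then*
$$
\|\nabla\rho(z+\zeta)-\nabla\rho(z)-\nabla^2\rho(z)\zeta\|\le2b\,Q_z(\zeta).
$$

*Proof.* Note that $b\ge120$. We first show that, for $\|z\|\ne1$, the derivative of $Q_z(\zeta)$ with respect to $z$ along a unit vector $\omega$ satisfies
$$
|\partial_\omega Q_z(\zeta)|\le2b\,Q_z(\zeta).\tag{6}
$$

For $\|z\|<1$ we have $Q_z(\zeta)=\rho(z)\big(b\|\zeta\|^2+b^2\langle z,\zeta\rangle^2\big)$. Hence
$$
|\partial_\omega Q_z(\zeta)|=\big|b\langle z,\omega\rangle Q_z(\zeta)+2b^2\rho(z)\langle z,\zeta\rangle\langle\omega,\zeta\rangle\big|\le(b+\sqrt b)\,Q_z(\zeta).
$$

For $r=\|z\|>1$, let $C=\rho_h''(1)=(b+b^2)e^p$. Then $C/(1+b)\le\rho_h'(r)\le C$, which also proves the gradient bound. Split $\zeta$ into components parallel and orthogonal to $z$. Then
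$$
Q_z(\zeta)=\sigma\|\zeta_\parallel\|^2+\tau\|\zeta_\perp\|^2,\qquad\sigma=C/r^3,\qquad\tau=\rho_h'(r)/r .
$$
We have $\sigma/\tau\le1+b$, $\tau/\sigma\le r^2$ and $\tau'=(\sigma-\tau)/r$. Therefore
$$
|\partial_\omega Q_z(\zeta)|\le\Big(\max\Big\{\frac{|\sigma'|}\sigma,\frac{|\tau'|}\tau\Big\}+\frac{|\sigma-\tau|}{r\sqrt{\sigma\tau}}\Big)Q_z(\zeta)\le\big(1+b+\sqrt{1+b}\big)Q_z(\zeta).
$$
This proves (6).

The Hessian is continuous, and a line meets the unit sphere in at most two points. So (6) gives $Q_{z+s\zeta}(\zeta)\le e^sQ_z(\zeta)$ for $0\le s\le1$. By Taylor's formula, the component along $\omega$ of the remainder in the lemma is
$$
\int_0^1(1-s)\,\partial_\omega Q_{z+s\zeta}(\zeta)\,ds\le2b(e-2)\,Q_z(\zeta).\qquad∎
$$

## Appendix B. Proofs

### B.1 Proof of Theorem 4

Let $\Gamma=8pm$. By Lemma 2, $\|\alpha\|_{H_0}\le1$ implies $\alpha\in P$. Together with (2), this gives $f^\star\le U(D^0)\le\sqrt{W_0}f^\star$. Thus
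$$
\Gamma^{-1/2}\le\eta_0f^\star\le1 .\tag{7}
$$
We prove by induction that every executed iteration $i$ satisfies
$$
\alpha^{i+1}\in P,\qquad\Phi_i(\alpha^{i+1})\le17p^2m<e^{p-1}.\tag{8}
$$
Suppose that Step 2 is reached with $t\le3p^2$ and that (8) holds for all $i<t$.

*Summing Lemma 3.* By (8), $W_t\le\Gamma+17p^2mt/\delta\le e^{2p}$. All previous iterates lie in $P\subseteq B(D^t)$, and $H_i\preceq H_t$. Hence every $\alpha\in B(D^t)$ satisfies $\|\alpha-\alpha^{i+1}\|_{H_i}\le2\sqrt{W_t}\le2e^p$ for $i<t$.

We also have $\|\alpha\|_{H_0}^2+\sum_jD_j^0s_j(\alpha)=W_0$, $\Phi_0(0)\le ne^{-p}\le1$ and $d(0)\ge0$. So Lemma 3 gives, for $\alpha\in B(D^t)$ with $d(\alpha)$ finite,
$$
E_t(\alpha)\le E_0(\alpha)+5mt\le2p\eta_0d(\alpha)+8pm+15p^2m\le2p\big(\eta_0d(\alpha)+\Gamma-1\big).
$$

Let $\beta\in B(D^t)$ have $d(\beta)\ge0$, and take $\alpha=\sqrt{1-2\delta}\,\beta$. Then
$$
\sum_jD_j^t\big(s_j(\alpha)-2\delta\big)=(1-2\delta)\big(W_t-\|\beta\|_{H_t}^2\big)\ge0,
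$$
and $d(\alpha)\ge(1-2\delta)d(\beta)$ by (2). Since $\eta_t\ge\eta_0$, we obtain
$$
\eta_t\big(d(\beta)-d(\alpha^t)\big)+\frac1p\Phi_t(\alpha^t)\le(2\delta\eta_t+\eta_0)\,d(\beta)+\Gamma-1 .\tag{9}
$$

*Termination.* Choose $\beta$ with $d(\beta)=U(D^t)\ge f^\star$. By (7) and (9),
$$
1-\frac{d(\alpha^t)}{U(D^t)}\le2\delta+\frac\Gamma{\eta_tf^\star}.
$$
If the algorithm does not stop, the left-hand side exceeds $4\delta$, and so
$$
2\delta\eta_tf^\star<\Gamma .\tag{10}
$$
For $t=3p^2$ we have $\eta_t\ge e^p\eta_0$, and then (7) contradicts (10). So the algorithm continues only if $t<3p^2$.

*The next iteration.* Suppose it continues. Apply (9) with $\beta$ a maximizer of $d$ over $P$. By (7) and (10),
$$
\eta_t\big(f^\star-d(\alpha^t)\big)+\frac1p\Phi_t(\alpha^t)\le2\Gamma .\tag{11}
$$
Let $L=\{\alpha:\varphi_t(\alpha)\le\varphi_t(\alpha^t)+1\}$. On $L\cap P$ we have $d\le f^\star$, so (11) gives $\Phi_t\le p(2\Gamma+1)\le17p^2m$. On the boundary of $P$ we have $\Phi_t\ge e^p$.

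Thus the convex set $L$ contains $\alpha^t\in P$ and avoids the boundary of $P$, which implies $L\subseteq P$. By strong convexity and the stopping rule of Step 3, $\alpha^{t+1}\in L$. This proves (8) for $i=t$.

The minimizer of $\varphi_t$ also lies in $L\subseteq P$, so $\min\varphi_t\ge-\eta_tf^\star$. By (11), $\varphi_t(\alpha^t)-\min\varphi_t\le2\Gamma$. ∎

### B.2 Proofs of Lemmas 5 and 6

Let $b_j=2p/h_j^t$. Since $\|a_j\|^2\le h_j^t$ and $h_j^t\ge\epsilon/4$, we have
$$
2b_j\|a_j\|\le M,\qquad\|\nabla F(x)\|\le\frac np\cdot2\Big(\frac{8p}\epsilon\Big)^2e^p\le e^{2p}\quad\text{for all }x,\tag{12}
$$
where the second bound uses Lemma 12.

*Proof of Lemma 5.* Let $\Delta=x^+-x$. The function $\chi+\frac\nu2\|\cdot-c\|^2$ has the subgradient $g-\nabla F(x)$ at $x$ and the subgradient $-\nabla F(x)-\nabla^2F(x)\Delta$ at $x^+$. Strong monotonicity gives
$$
\Delta^\top\nabla^2F(x)\Delta+\nu\|\Delta\|^2\le\|g\|\,\|\Delta\| .
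$$
Hence $\|\Delta\|\le1/M$ and $\Delta^\top\nabla^2F(x)\Delta\le\|g\|^2/(4\nu)$.

By (12), Lemma 12 applies to feature $j$ with $z=a_j^\top x$ and $\zeta=a_j^\top\Delta$. Multiplying its bound by $\|a_j\|/p$ and summing over $j$ gives $\|g^+\|\le M\Delta^\top\nabla^2F(x)\Delta$. ∎

*Proof of Lemma 6.* We decrease $\nu$ to $\kappa$ while maintaining a point $x'$ and $g\in\partial\varphi^{\nu,c}(x')$ with $\|g\|\le\nu/(4M)$.

Start with $\nu=4Me^{2p}\ge\kappa$, and let $x'$ minimize $\chi+\frac\nu2\|\cdot-c\|^2$. By (12), the invariant holds with $g=\nabla F(x')$. While $\nu>\kappa$, put
$$
\nu'=\max\Big\{\kappa,\ \nu\Big(1-\frac1{2+4M\|x'-c\|}\Big)\Big\}\ge\frac\nu2 .
$$
The vector $g-(\nu-\nu')(x'-c)$ lies in $\partial\varphi^{\nu',c}(x')$ and has norm at most $\nu/(2M)\le\nu'/M$. By Lemma 5, one Newton step restores the invariant for $\nu'$.

Once $\nu=\kappa$, each further Newton step divides the residual by at least $16$. After $O(p)$ such steps the residual is at most $\theta\xi/2$. Return the last point $x$ and $v=g-\kappa(x-c)$.

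It remains to count the steps that decrease $\nu$. Let $x(\nu)$ minimize $\varphi^{\nu,c}$. Comparing objective values at two parameters shows that $\|x(\nu)-c\|$ is non-increasing in $\nu$. The invariant gives $\|x'-x(\nu)\|\le1/(4M)$, and likewise $\|x-x(\kappa)\|\le1/(4M)$. Hence $\|x'-c\|\le\|x-c\|+1/(2M)$ throughout.

Every decrease but the last therefore lowers $\log\nu$ by at least $1/(4+4M\|x-c\|)$. The total decrease of $\log\nu$ is $O(p)$. ∎

### B.3 Proof of Theorem 7

Let $x^*$ minimize $\varphi_t$, and put
$$
V_k=\varphi_t(x_k)-\varphi_t(x^*)+\tfrac12\|\bar x_k-x^*\|^2 .
$$
Strong convexity gives $V_0\le32pm$. Write $x=x_{k+1}$ and $v=v_{k+1}$. Then
$$
\varphi_t(x)\le\varphi_t(x_k)+\langle v,x-x_k\rangle,\qquad
\varphi_t(x)\le\varphi_t(x^*)+\langle v,x-x^*\rangle-\tfrac12\|x-x^*\|^2 .\tag{13}
$$

The point $\bar x_{k+1}$ minimizes the quadratic $z\mapsto\frac12\|z-\bar x_k\|^2+\theta\langle v,z\rangle+\frac\theta2\|z-x\|^2$. Its minimum value is at least $\theta\langle v,\bar x_k\rangle-\frac{\theta^2}2\|v\|^2$. Evaluating it at $x^*$ gives
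$$
\tfrac{1+\theta}2\|\bar x_{k+1}-x^*\|^2\le\tfrac12\|\bar x_k-x^*\|^2+\theta\langle v,x^*-\bar x_k\rangle+\tfrac\theta2\|x-x^*\|^2+\tfrac{\theta^2}2\|v\|^2 .
$$
Add the first inequality of (13) and $\theta$ times the second:
$$
(1+\theta)V_{k+1}\le V_k+(1+\theta)\langle v,x-c_k\rangle+\tfrac{\theta^2}2\|v\|^2 .
$$
We now use the identity
$$
2\kappa\langle v,x-c_k\rangle=\|v+\kappa(x-c_k)\|^2-\|v\|^2-\kappa^2\|x-c_k\|^2,
$$
together with Lemma 6 and $\theta\le1$. This yields
$$
(1+\theta)V_{k+1}+\frac{\|x_{k+1}-c_k\|^2}{2\theta^2}+\frac{\theta^3}2\|v_{k+1}\|^2\le V_k+\frac{\theta^3\xi^2}4 .\tag{14}
$$

If iteration $k$ does not return, then $\|v_{k+1}\|>\xi$. In that case (14) gives $V_k\ge\theta^3\xi^2/4$ and $V_{k+1}\le V_k/(1+\theta)$. The number of iterations is therefore $K=O(p/\theta)$.

Summing (14) gives $\sum_k\|x_{k+1}-c_k\|^2\le2\theta^2(V_0+1)=O(\theta^2pm)$. By Lemma 6 and the Cauchy–Schwarz inequality, the number of Newton steps is
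$$
O\Big(pK+pM\sqrt{K\theta^2pm}\Big)=O\Big(\frac{p^2}\theta+p^3\sqrt{\frac{\theta m}\epsilon}\Big)=O\big(p^3(m/\epsilon)^{1/3}\big).\qquad∎
$$

### B.4 Proof of Lemma 10

Write $\mathrm{TV}(\mu)$ and $\mathrm{KL}(\mu)$ for the total variation distance and the Kullback–Leibler divergence of a law $\mu$ from the uniform law.

*An inequality for permutations.* Let $\mu$ be a law on permutations, and let $\mu_i$ be the induced law of $\pi(i)$. We claim that
$$
\sum_{i=1}^N\mathrm{TV}(\mu_i)\le\sqrt{2N\,\mathrm{KL}(\mu)} .\tag{15}
$$
Choose sets $C_i$ with $\mu_i(C_i)-|C_i|/N=\mathrm{TV}(\mu_i)$, and let $X(\pi)=\#\{i:\pi(i)\in C_i\}$. A transposition changes $X$ by at most $2$. Under the uniform law, revealing $\pi(1),\pi(2),\dots$ therefore gives a martingale whose increments have conditional range at most $2$.

Hoeffding's lemma gives $\mathbb Ee^{s(X-\mathbb EX)}\le e^{Ns^2/2}$. By the variational formula for the divergence, $s\sum_i\mathrm{TV}(\mu_i)\le\mathrm{KL}(\mu)+Ns^2/2$. Optimizing over $s>0$ proves (15).

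*Round elimination.* By fixing its random bits, we may assume that the algorithm is deterministic. Record its memory after each permutation in each pass. Let $\Pi_l$ be the record just before $\pi_l$ is read in pass $l$. Thus $\Pi_k$ is the complete record of $k-1$ passes. Put
$$
Y_l=(\Pi_l,\pi_1,\dots,\pi_{l-1}),\qquad\Delta_l=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(i_{l+1}\mid Y_l)\big).
$$

The inputs consistent with a record form a product set. Its factor for a given permutation changes only when that permutation is read. Hence $\Delta_1=0$.

The permutation $\pi_{l+1}$ is not read between $\Pi_l$ and $\Pi_{l+1}$, so its law given $Y_{l+1}$ equals its law given $Y_l$. Let $\tau(Y_l,i)=\mathrm{TV}(\mathrm{Law}(\pi_{l+1}(i)\mid Y_l))\in[0,1]$. Since $Y_{l+1}$ determines $i_{l+1}$,
$$
\Delta_{l+1}=\mathbb E\,\tau(Y_l,i_{l+1})\le\Delta_l+\mathbb E\,\frac1N\sum_i\tau(Y_l,i).
$$
The permutations are independent and the record has at most $k^2S$ bits. So the mutual information between $\pi_{l+1}$ and $Y_l$ is at most $k^2S$. By (15) and Jensen's inequality, the last term above is at most $k\sqrt{2S/N}$.

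Thus $\Delta_k\le k^2\sqrt{2S/N}$. The output is a function of $Y_k$, so it is correct with probability at most $\frac12+\Delta_k$. ∎
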